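# ABLATION CAN REPORT THE SQUARE ROOT OF MODALITY VALUE: SHARP BOUNDS FOR CONCORDANCE GAIN WITHOUT RETRAINING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A modality can be valued by replacing it with a reference input in a frozen predictor and recording the drop in concordance. We ask how close this number can be brought to the intrinsic value $V$, which is the concordance lost by the best predictor that never sees the modality. We assume an optimal frozen predictor, independent input blocks, and an outcome model with a concave pairwise margin, such as a Cox model.

In the worst case over models with $V\le v$, the best reference reports $(1+o(1))\sqrt{8v/3}$ as $v\to0$. For each fixed number $k$ of references we find the exact leading constant over all combiners that preserve the order of patients whose outputs do not vary with the reference. Averaging over random references attains it. For unrestricted combiners the worst case has order $v+\sqrt{v/k}$, uniformly in $k$, so a guarantee of order $v$ needs on the order of $1/v$ forward passes. Under squared loss, one pass suffices. We also obtain the exact leading constant for the AUC without any outcome model, and a square-root upper bound for imperfect predictors.

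## 1 INTRODUCTION

The paper *Modality Value Is a Paired Comparison* [1] studies the concordance gain
$$\Delta_m=\tau\big(f(X_c,X_m)\big)-\tau\big(f(X_c,0)\big)$$
of a frozen predictor $f$ with clinical input $X_c$ and omics input $X_m$. It estimates this gain under censoring and selective acquisition, without refitting $f$. Its authors state that $\Delta_m$ is a fixed-predictor contribution and not an intrinsic value. Yet a laboratory that dropped the assay would use the best available clinical model, so the testing decisions that motivate [1] depend on the intrinsic value.

This leaves a question that better estimation cannot settle: *how close can a frozen-predictor ablation come to the intrinsic value?* One could tune the reference, use several references, or post-process the outputs. Once the references are fixed, each change still gives a score computable for every patient, and the paired estimator of [1] still applies.

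For squared loss the answer is favourable. Averaging the optimal predictor over $k$ resampled inputs reports exactly $1+1/k$ times the intrinsic value [2; 4]. We show that concordance obeys a different law.

**Contributions.** Items 1–3 concern an optimal frozen predictor. All items assume independent blocks, and the survival results assume a concave margin (Section 3).

1. **A lower bound for every reference** (Theorem 1). There are Cox models with $V\le0.0015$ in which every reference reports a gain above $0.05$, the level that [1] treats as signal. No censoring, selection or model error is involved.
2. **A matching upper bound** (Theorem 1, Corollary 2). For every fixed $k$, averaging over random references has the optimal worst-case leading term among order-faithful combiners. We compute this term for survival concordance and for the AUC.
3. **The number of forward passes** (Theorem 2). With arbitrary combiners, even ones chosen with knowledge of the population, the worst case has order $v+\sqrt{v/k}$.
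4. **Imperfect predictors** (Theorem 3). If $f$ is within $\varepsilon$ of optimal concordance, one random reference reports $O(\sqrt V+\sqrt\varepsilon)$ in expectation.

## 2 RELATED WORK

**Ablation and retraining.** For squared error, freezing an input at a random value costs twice its total Sobol index [2]. Hooker et al. [3] compare permutation with refitting and identify extrapolation as a source of error. The closest result to ours is Proposition 4 of Reyero-Lobo et al. [4], which gives the factor $1+1/k$ for quadratic loss. They define the averaged ablation for general losses as well, but that identity is for quadratic loss only. Li and Janson [5] propose optimising the reference. Our lower bound covers that choice.

**Intrinsic value for ranking.** Williamson et al. [6] and Wolock et al. [7] develop inference for intrinsic importance measured by AUC and concordance. The latter also discuss permutation importance and compare the two by simulation. Zhao and Williamson [8] relate a minipatch-ensemble importance to intrinsic importance under conditions that include a Lipschitz loss. We know of no earlier bound on an ablation's concordance gain in terms of intrinsic concordance value.

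Surrogate bounds control AUC regret by the square root of squared-loss regret [9; 10]. They involve a different intrinsic value. In the binary-outcome version of the example in Section 4, they give only order $V^{1/4}$.

**Tools.** Our counting lemma adapts the comparison of inversions with displacements due to Diaconis and Graham [11], which [12] extends to rankings with ties. The random grid is the random-binning construction of [13].

## 3 SETUP, ESTIMAND AND THEORY

**Setup.** Write $X=X_c$ and $Z=X_m$. The event time $T$ has a continuous law, and primes denote a second, independent patient. As in [1], the concordance of a score $s$ is
$$\tau(s)=P(s>s'\mid T<T')+\tfrac12P(s=s'\mid T<T').$$

**(A1) Independent blocks.** $X$ and $Z$ are independent.

**(A2) Concave margin.** There is a real risk index $\eta=\eta(X,Z)$ such that, given both patients' inputs,
$$P(T<T')-P(T>T')=\operatorname{sign}(\eta-\eta')\,\psi(|\eta-\eta'|).$$
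Here $\psi:[0,\infty)\to[0,1]$ is continuous, concave and nondecreasing, with $\psi(0)=0$.

A Cox model with an arbitrary log-hazard function $\eta$ satisfies (A2) with $\psi(t)=\tanh(t/2)$.

For dependent blocks one can write $X_m=R(X,Z)$ with $Z$ independent of $X$. Our upper bounds then hold with the conditional draws $R(x,Z_l)$ as references.

**Estimand.** Under (A2), $\eta$ maximises $\tau$. The intrinsic value is
$$V=\tau(\eta)-\sup_g\tau\big(g(X)\big).$$
A *$k$-reference ablation* of $f$ consists of references $z_1,\dots,z_k$ and a measurable combiner $\varphi:\mathbb R^k\to\mathbb R$. It forms the score
$$h(x)=\varphi\big(f(x,z_1),\dots,f(x,z_k)\big)$$
and reports $\Delta=\tau(f)-\tau(h)$.

The ablation is *order-faithful* if $t\mapsto\varphi(t,\dots,t)$ is strictly increasing. Means, medians and maxima qualify. The ablation of [1] has $k=1$, $z_1=0$ and $\varphi$ the identity.

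Except in Theorem 3 we take $f=\eta$, so $\Delta\ge V$. Define
$$\Omega_k(v)=\sup_{\text{laws with (A1), (A2), }V\le v}\ \ \inf_{\text{order-faithful }k\text{-reference ablations}}\Delta .$$
The references and the combiner may therefore depend on the law.

**The square-root law.** Put
$$\gamma_k=8\int_{1-1/k}^1p^{2k-2}(kp-k+1)^2\,dp .$$
Then $\gamma_1=8/3$, $\gamma_2=31/30$, and $2(1-e^{-2})\le k\gamma_k\le 8/3$. Let $C_1=9$, and $C_k=12k+5$ for $k\ge2$.

Let $\bar\Delta_k$ be the expected gain reported when $\varphi$ is the mean and the references are i.i.d. from the population law of $Z$.

**Theorem 1 (sharp worst case).** *Assume (A1), (A2) and $f=\eta$. For every $k\ge1$,*
$$\bar\Delta_k\le\sqrt{\gamma_kV}+C_kV. \tag{1}$$
*This holds whether the references are shared by all patients or drawn afresh for each. For every $v>0$,*
$$\sqrt{\gamma_kv}-8v\ \le\ \Omega_k(v)\ \le\ \sqrt{\gamma_kv}+C_kv. \tag{2}$$
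*The lower bound already holds over Cox models in which $Z$ is one standard normal variable.*

At $k=1$ and $v=0.0015$, the left side of (2) exceeds $0.051$.

**Corollary 1 (what an ablation certifies).** *Under the assumptions of Theorem 1, with shared references,*
$$\frac{\bar\Delta_k^2}{\gamma_k+2C_k\bar\Delta_k}\ \le\ V\ \le\ \bar\Delta_k .$$
*The upper end is attained whenever $\eta$ is additive in $X$ and $Z$. For fixed $k$, the lower end is sharp to leading order as $\bar\Delta_k\to0$.*

In particular, no rescaling of the ablation gain recovers $V$.

**Corollary 2 (AUC).** *Let the outcome be binary with prevalence $\theta\in(0,1)$. Assume (A1), let $f$ be the true event probability, and measure all values by AUC. Without (A2), inequality (1) holds with $\gamma_k$ replaced by $\gamma_k/[4\theta(1-\theta)]$. With the same replacement, (2) holds over laws of prevalence $\theta$ for all sufficiently small $v$.*

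**Arbitrary combiners.** Define $\Omega_k^*(v)$ like $\Omega_k(v)$, but allow every combiner, including ones that use independent randomness for each patient.

**Theorem 2 (forward passes).** *For all $k\ge1$ and $0<v\le1/2$,*
$$\tfrac1{11}\Big(v+\sqrt{v/k}\Big)\ \le\ \Omega_k^*(v)\ \le\ 8\Big(v+\sqrt{v/k}\Big).$$
*Moreover, $\Omega_k^*(v)\ge\frac12\sqrt{\gamma_kv}-4v$.*

**Imperfect predictors.** The square-root guarantee does not require a correctly specified $f$.

**Theorem 3.** *Assume (A1) and (A2). Let $f$ be any predictor and put $\varepsilon=\tau(\eta)-\tau(f)$. With one shared random reference,*
$$V-\varepsilon\ \le\ \bar\Delta_1\ \le\ 48\big(\sqrt V+\sqrt\varepsilon\big).$$

## 4 THREE SOURCES OF ABLATION ERROR

**An atypical reference.** The reference $0$ has no guarantee at all. Take $X$ standard normal, $Z$ uniform on $\{-1,1\}$, and Cox index $\eta=cX(2Z^2-1)$. Then $V=0$. The reference $0$ reverses the ranking, so $\Delta\to1$ as $c\to\infty$. This is the extrapolation effect of [3], and random references remove it.

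**Crossings.** A reference can reverse two patients whom the best clinical score orders correctly. For fixed $k$ and random references, such reversals cost only $O(V)$. They account for most of the linear term in (1).

**Hidden subgroups.** The square root has a different cause. Let $X$ equal $1$ or $-1$ with probability $\alpha/2$ each, and $0$ otherwise. Take $Z$ standard normal and Cox index $\eta=b\,\mathbf 1\{XZ>0\}$ with $b>0$. Put $\beta=\tanh(b/2)$.

The clinical score $|X|$ errs only on pairs within the subgroup $X\neq0$, so $V\le\beta\alpha^2/4$. Every reference leaves at least half of the subgroup tied with the large group $X=0$. Direct calculation gives $\Delta=\beta\alpha/4$ for $z\ne0$, and $\Delta=\beta(\alpha/2)(1-\alpha/2)$ for $z=0$.

Thus every reference overstates $V$ by a factor of at least $1/\alpha$, with no extrapolation. Retraining pays for pairs inside the subgroup, while ablation pays for pairs between the subgroup and everyone else. Lemma 3 determines how large such a hidden subgroup can be.

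## 5 LIMITATIONS

(1) The results are worst-case population statements. They do not show that the gap is large in the cohorts of [1]. The extremal laws have a large group of nearly tied patients and many clinical features. The exact Cox constant uses unbounded hazard ratios, although the order survives for bounded ones (Appendix A.3).

(2) The lower bounds concern scores that see a patient only through $k$ outputs of $f$. Refitting and distillation are outside their scope.

(3) For unrestricted combiners and fixed $k$, the leading constant is located only within a factor of two. The combiner in Theorem 2 depends on the law and is not a practical algorithm.

(4) Concavity cannot simply be deleted from (A2). Appendix A.6 gives a law with $V=0$ in which every single reference reports $1/128$.

## 6 CONCLUSION

Under (A1) and (A2), replacing the zero reference by a random one turns the ablation gain of an optimal predictor into a two-sided bound on intrinsic value. That bound is quadratically wide, and tuning the reference does not improve its worst-case leading term. Using $k$ references reduces that term only by a factor of order $\sqrt k$.

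## A PROOFS

### A.0 Preliminaries

Set $\psi(t)=0$ for $t<0$. Then $\psi$ is nondecreasing and subadditive on $\mathbb R$. Exchanging the two patients and using (A2) gives the regret formula
$$L(s):=\tau(\eta)-\tau(s)=2E\Big[\psi(\eta-\eta')\big(\mathbf 1\{s<s'\}+\tfrac12\mathbf 1\{s=s'\}\big)\Big]. \tag{3}$$

Fix any clinical score $g$. Append to $X$ an independent tie-breaker, and let $U=U(X)$ be the resulting rank of $g(X)$, uniform on $(0,1)$. Then $L(U)=L(g)$. We prove each upper bound with $L(g)$ in place of $V$ and then take the infimum over $g$.

Let $Z_0=Z$, let $Z_1,\dots,Z_k$ be the random references, and put $A_l=\eta(X,Z_l)$. Let $\omega$ denote the references if they are shared, and let it be trivial otherwise. In both cases:

- Given $X$, the variables $A_0,\dots,A_k$ are i.i.d.
- Given $\omega$, the two patients are i.i.d. and $U$ is uniform.
- $U'$ is independent of $(X,Z_0,\dots,Z_k)$, and symmetrically.

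Define $H(r)=r(1+r)^{-k}$ and $r_*=1/(k-1)$, with $r_*=\infty$ for $k=1$. Then
$$H'(r)=\frac{1-(k-1)r}{(1+r)^{k+1}},\qquad H''(r)=-\frac{k\,[2-(k-1)r]}{(1+r)^{k+2}}.$$
So $H'$ decreases from $1$ to $0$ on $(0,r_*)$ and is negative afterwards. Put $J=\int_0^{r_*}H'(r)^2dr$.

The substitutions $p=1/(1+r)$ and $y=k(1-p)$ give
$$\gamma_k=8J=\frac8k\int_0^1(1-y/k)^{2k-2}(1-y)^2\,dy .$$
The stated bounds on $k\gamma_k$ follow from $e^{-y}\le(1-y/k)^{k-1}\le1$ for $0\le y<1$.

### A.1 Three lemmas

**Lemma 1 (random grid).** *There is a random nondecreasing map $c:\mathbb R\to\mathbb Z$ with $P(c(s)>c(t))=\psi(s-t)$ for all $s,t$.*

*Proof.* The right derivative $\psi'$ decreases to zero. The measure $\nu(d\ell)=-\ell\,d\psi'(\ell)$ on $(0,\infty)$ satisfies
$$\int\min(t/\ell,1)\,\nu(d\ell)=\int_0^t\psi'(u)\,du=\psi(t),\qquad t\ge0 .$$
Its total mass is $\psi(\infty)\le1$. Draw $\ell$ from $\nu$ and put $c(t)=\lfloor t/\ell+\xi\rfloor$, with $\xi$ uniform on $(0,1)$. With the remaining probability put $c\equiv0$. ∎

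Take $c$ independent of everything else. Unless we write $E_c$ or $P_c$, we condition on $c$. Define the *classes* $Y_l=c(A_l)$ and
$$\pi_j=P(Y_0=j),\qquad I_j=(u_j^-,u_j^+]=\big(P(Y_0<j),\,P(Y_0\le j)\big].$$
Put
$$w=2P(Y_0>Y_0',\,U<U').$$
By (3), $E_cw=L(g)$, and hence $E_c\sqrt w\le\sqrt{L(g)}$.

Write $d^\uparrow(u,j)=(u_j^--u)_+$ and $d^\downarrow(u,j)=(u-u_j^+)_+$. Their sum $d(u,j)$ is the distance from $u$ to $I_j$. For $j<j'$ we have $u_j^+\le u_{j'}^-$, so
$$u-u'\le d^\downarrow(u,j)+d^\uparrow(u',j'). \tag{4}$$

**Lemma 2 (counting).**

*(i) $E\,d^\uparrow(U,Y_l)\le w/2$ and $E\,d^\downarrow(U,Y_l)\le w/2$ for every $l$.*

*(ii) If an event $B\subseteq\{U\notin I_j\}$ has probability $n$, then $E[d(U,j)\mathbf 1_B]\ge n^2/4$.*

*(iii) Let $W,W'$ be uniform and $D,D'\ge0$. Suppose $W'$ is independent of $(W,D)$ and $W$ is independent of $(W',D')$. Then*
$$P(0<W-W'\le D+D')\le2ED+2ED'.$$

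*Proof.* (i) Given $(U,Y_0)$, the event $\{Y_0'<Y_0,\ U'>U\}$ has probability at least $(u^-_{Y_0}-U)_+$. Take expectations. The second bound is symmetric, and $(U,Y_l)$ has the law of $(U,Y_0)$.

(ii) Since $P(U\notin I_j,\ d(U,j)\le t)\le2t$, the expectation is at least $\int_0^{n/2}(n-2t)\,dt=n^2/4$.

(iii) The event implies $0<W-W'\le2D$ or $0<W-W'\le2D'$. ∎

**Lemma 3 (hidden mass).** *Fix a class $j$ and let $p=P(Y_0=j\mid X)$. Then*
$$E[p^k(1-p)]\le\sqrt{2Jw}.$$
*If $j$ is the lowest or the highest class, the bound improves to $\sqrt{Jw}$.*

*Proof.* Put $F(u)=P(Y_0=j,\,U<u)$ and $W=\min\{F(U),\,\pi_j-F(U)\}$. Count only the inversions in which exactly one patient has class $j$:
$$\frac w2\ \ge\ E\big[\mathbf 1\{Y_0>j\}(\pi_j-F(U))+\mathbf 1\{Y_0<j\}F(U)\big]\ \ge\ E[(1-p)W]. \tag{5}$$
The function $F$ is continuous. Under the measure $p\,dP$, the variable $F(U)$ is therefore distributed as Lebesgue measure on $[0,\pi_j]$. So under that measure $W$ has density $2$ on $[0,\pi_j/2]$.

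For $y\ge0$ let $K(y)=\int_0^{r_*}(H'(r)-y)_+\,dr$. Then $H(r)\le yr+K(y)$ for all $r\ge0$, and $\int_0^\infty K(y)\,dy=J/2$.

Take $r=(1-p)/p$ and $y=\lambda W$ with $\lambda>0$, and multiply by $p$:
$$p^k(1-p)\le\lambda(1-p)W+pK(\lambda W).$$
This also holds at $p=0$. Taking expectations and using (5) gives
$$E[p^k(1-p)]\le\lambda w/2+J/\lambda .$$
Minimise over $\lambda$.

For an extreme class, only one term of (5) is present. We may then take $W=F(U)$ or $W=\pi_j-F(U)$. This has density $1$, which replaces $J/\lambda$ by $J/(2\lambda)$. ∎

### A.2 The upper bound in Theorem 1

Let $h=k^{-1}\sum_{l=1}^kA_l$. All maxima and minima below run over $1\le l\le k$. By (3),
$$\bar\Delta_k\le L(g)+2E\big[\psi(A_0-A_0')\,\mathbf 1\{h\le h',\,U>U'\}\big]. \tag{6}$$

**Step 1: a pointwise bound.** Put
$$G^+=\max A_l-\min A_l',\qquad G^-=\max A_l'-\min A_l .$$
Let $\mathcal E$ be the event that all $2k$ classes $Y_1,\dots,Y_k,Y_1',\dots,Y_k'$ coincide. Outside $\mathcal E$, either $\max Y_l>\min Y_l'$ or $\max Y_l'>\min Y_l$. Lemma 1 therefore gives
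$$\psi(A_0-A_0')\le\psi(G^+)+\psi(G^-)+P_c(\mathcal E,\ Y_0>Y_0'). \tag{7}$$

Suppose $h\le h'$, and write $G^+=A_i-A_j'$.

- If $i=j$, then $G^+\le\sum_{l\ne i}(A_l'-A_l)$.
- If $i\ne j$, then $G^+\le(A_i'-A_j)+\sum_{l\ne i,j}(A_l'-A_l)$.

In both cases subadditivity yields
$$\psi(G^+)\le\psi(G^-)+\sum_{l=1}^k\psi(A_l'-A_l). \tag{8}$$
For $k=1$ we simply have $\psi(G^+)=0$ on $\{h\le h'\}$.

**Step 2: crossings.** By (4) and Lemma 2(i) and (iii),
$$P(U>U',\,Y_l<Y_l')\le2w .$$
Next take $D=\max d^\downarrow(U,Y_l)$ and $D'=\max d^\uparrow(U',Y_l')$. Each has mean at most $kw/2$, so
$$P(U>U',\,\min Y_l<\max Y_l')\le2kw .$$
Averaging over $c$ gives
$$2E[\psi(A_l'-A_l)\mathbf 1\{U>U'\}]\le4L(g),\qquad 2E[\psi(G^-)\mathbf 1\{U>U'\}]\le4kL(g). \tag{9}$$

**Step 3: hidden subgroups.** Define
$$Q_j=P(Y_1=\dots=Y_k=j\mid\omega),\qquad S_j=P(Y_0=Y_1=\dots=Y_k=j\mid\omega)\le Q_j .$$
By symmetry and conditional independence of the patients,
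$$2P(\mathcal E,\,Y_0>Y_0')=P(\mathcal E,\,Y_0\ne Y_0')\le E\sum_j(Q_j^2-S_j^2).$$
Each summand satisfies
$$Q_j^2-S_j^2=2\pi_j(Q_j-S_j)+(Q_j-\pi_j)^2-(S_j-\pi_j)^2\le2\pi_j(Q_j-S_j)+(Q_j-\pi_j)_+^2 .$$
When $Q_j\le\pi_j$, the last step uses $S_j\le Q_j$.

By Lemma 3, $E(Q_j-S_j)=E[p^k(1-p)]\le\sqrt{2Jw}$ for every $j$.

Given $\omega$, the event $\{Y_1=j,\ U\notin I_j\}$ has probability at least $Q_j-\pi_j$. Apply Lemma 2(ii) conditionally on $\omega$, and then Lemma 2(i):
$$E\sum_j(Q_j-\pi_j)_+^2\le4E\,d(U,Y_1)\le4w .$$
Since $\sum_j\pi_j=1$,
$$2P(\mathcal E,\,Y_0>Y_0')\le\sqrt{8Jw}+4w. \tag{10}$$

**Step 4: summation.** Insert (7)–(10) into (6) and average over $c$. The square-root term is at most $\sqrt{\gamma_kL(g)}$. The coefficient of $L(g)$ is $1+8k+4k+4$ in general, and $1+4+4$ for $k=1$. This proves (1).

Some realisation of the shared references does at least as well as their average. This gives the upper bound in (2). ∎

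### A.3 The lower bound in Theorem 1

**Construction.** Fix $0<a<1/4$, $0<\delta<b$ and an integer $N>k$. The clinical block is $X=(\sigma,r,M_1,\dots,M_N)$, with $\sigma\in\{-1,0,1\}$.

- On each group $\sigma=\pm1$, the variable $r$ has measure $a(1+r)(-H''(r))\,dr$ on $(0,r_*)$. Its total mass is $a(1+\sup H)\le2a$.
- The remaining mass, at least $1-4a$, has $\sigma=r=0$. Call this group the *bulk*.
- Given $(\sigma,r)$, the marks $M_i$ are i.i.d. Bernoulli with $P(M_i=0)=p:=1/(1+r)$.

Let $Z$ be an independent standard normal variable. Partition $\mathbb R$ into $N$ intervals of equal probability, and let $i(z)$ index the interval containing $z$. Define
$$\eta(X,z)=\begin{cases}\sigma b,&M_{i(z)}=1,\\-\sigma\delta,&M_{i(z)}=0.\end{cases}$$
Let $T$ be exponential with rate $e^{\eta(X,Z)}$. Call a patient a *responder* if $M_{i(Z)}=1$. In each group $\sigma=\pm1$, responders have measure $ar(-H'')\,dr$ and non-responders have measure $a(-H'')\,dr$.

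**The intrinsic value is small.** Take $g=\sigma r$. It correctly orders every pair consisting of a responder and a patient from another group. Two responders in the same group have margin zero. Pairs of non-responders contribute at most $\psi(2\delta)$ to (3).

The remaining errors pair a responder with a non-responder of larger $r$ in the same group. Their mass in each group is
$$a^2\int_0^{r_*}r\,(-H''(r))\,H'(r)\,dr=\tfrac12a^2J,$$
by integration by parts. Hence
$$V\le2a^2J\,\psi(b+\delta)+\psi(2\delta). \tag{11}$$

**Every ablation reports a large value.** Any $k$ references meet at most $k$ intervals. Call a responder *hidden* if the marks of all those intervals are zero. Given $(\sigma,r)$ with $\sigma\ne0$, a patient is a hidden responder with probability at least $(1-k/N)p^k(1-p)$. Each group therefore contains hidden mass at least
$$(1-k/N)\,a\int_0^{r_*}H(r)(-H''(r))\,dr=(1-k/N)\,aJ .$$

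A hidden responder has true index $\sigma b$ and outputs $(-\sigma\delta,\dots,-\sigma\delta)$. A bulk patient has index $0$ and outputs $(0,\dots,0)$. Every order-faithful combiner strictly reverses each such pair. By (3),
$$\Delta\ge4aJ\,(1-4a)(1-k/N)\,\psi(b). \tag{12}$$

**Choice of parameters.** Let $a_*=\sqrt{v/(2J)}$, so that
$$4a_*J(1-4a_*)=\sqrt{\gamma_kv}-8v .$$
If $a_*\ge1/4$, the claim is trivial. Otherwise take $a<a_*$, and take $\delta$ so small that $2a^2J+\psi(2\delta)\le v$. Then $V\le v$ for all $b$ and $N$. Let $N,b\to\infty$, and then let $a\uparrow a_*$. ∎

With $b$ fixed, the choice $a_*=\sqrt{v/(2J\psi(b))}$ gives the lower bound $\sqrt{\psi(b)\gamma_kv}-8v$ in the same way.

### A.4 The corollaries

**Corollary 1.** Each realisation of shared references gives a clinical score, so $V\le\bar\Delta_k$. Solving (1) for $\sqrt V$ and using concavity of the square root gives
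$$\sqrt V\ge\frac{2\bar\Delta_k}{\sqrt{\gamma_k}+\sqrt{\gamma_k+4C_k\bar\Delta_k}}\ge\frac{\bar\Delta_k}{\sqrt{\gamma_k+2C_k\bar\Delta_k}} .$$
The laws of A.3 show sharpness to leading order.

Now let $\eta=\eta_1(X)+\eta_2(Z)$. Since $\eta_2(Z)-\eta_2(Z')$ is symmetric, the margin given $(X,X')$ is an odd nondecreasing function of $\eta_1(X)-\eta_1(X')$. So $\eta_1$ is an optimal clinical score, and the averaged ablation induces its order. ∎

**Corollary 2.** Let $\eta\in[0,1]$ be the event probability and put $\rho=2\theta(1-\theta)$. Exchanging patients shows that AUC regret equals $L/\rho$, where $L$ is the right side of (3) with $\psi(t)=t_+$.

For the upper bound, use $c(t)=\mathbf 1\{t>\xi\}$ with $\xi$ uniform on $(0,1)$ in place of Lemma 1. Both classes are extreme, so (10) holds with $\sqrt{4Jw}$ in place of $\sqrt{8Jw}$. Since $\inf_gL(g)=\rho V$,
$$\bar\Delta_k\le\sqrt{4JV/\rho}+C_kV,\qquad\text{where}\quad 4J/\rho=\frac{\gamma_k}{4\theta(1-\theta)}.$$

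For the lower bound, use the inputs of A.3 with these event probabilities:

- $s$ for the bulk;
- $s-\sigma\delta$ for the other non-responders;
- $1$ for responders with $\sigma=1$, and $0$ for responders with $\sigma=-1$.

Each group has responder mass $\mu=a\sup H\le a$. The prevalence is $\theta$ when $s=(\theta-\mu)/(1-2\mu)$, and this $s$ lies in $(0,1)$ for small $a$. The counts in A.3 give
$$L(g)\le a^2J(1+2\delta)+2\delta,\qquad L(h)\ge2aJ(1-4a)(1-k/N).$$
Take $a<\sqrt{\rho v/J}$ and $\delta$ small. Let $N\to\infty$ and $a\uparrow\sqrt{\rho v/J}$, and divide by $\rho$. The resulting bound is $\sqrt{4Jv/\rho}-8v$. ∎

### A.5 Theorem 2

**Lower bound.** Set $\delta=0$ in A.3. Hidden responders and bulk patients now have identical outputs. Any combiner, randomised or not, loses half the margin on each such pair. So (12) holds with an extra factor $1/2$, and
$$\Omega_k^*(v)\ge\tfrac12\sqrt{\gamma_kv}-4v\ge\tfrac12\sqrt{v/k}-4v .$$

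Also $\Omega_k^*(v)\ge v$. To see this, take $X$ constant and Cox index $tZ$. Every ablation reports $V$, and $V$ ranges over $[0,1/2)$ as $t$ varies. Combine the two bounds with weights $2/11$ and $9/11$.

**Upper bound.** Use shared random references. For each patient, draw a score $\tilde U$ from the conditional law of $U$ given $(A_1,\dots,A_k,\omega)$. For fixed $\omega$ this is a randomised combiner.

The vector $(\tilde U,A_1,\dots,A_k,\omega)$ has the same law as $(U,A_1,\dots,A_k,\omega)$. In particular $\tilde U$ is uniform given $\omega$, and hence independent of the other patient's variables. By (4) and Lemma 2(iii),
$$2P(Y_0<Y_0',\ \tilde U>\tilde U')\le4E\,d(\tilde U,Y_0). \tag{13}$$

For $t\in(0,1)$ put
$$P_t=P(u^-_{Y_0}>t\mid X),\qquad \hat P_t=\frac1k\sum_{l=1}^k\mathbf 1\{u^-_{Y_l}>t\}.$$
Since $Z_0$ is independent of $(X,\tilde U)$,
$$E\,d^\uparrow(\tilde U,Y_0)=E\int_{\tilde U}^1P_t\,dt\le2E\int_{\tilde U}^1\hat P_t\,dt+\int_0^1E(P_t-2\hat P_t)_+\,dt .$$
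In the first term on the right we may replace $\tilde U$ by $U$. By Lemma 2(i), that term is at most $w$.

For the second term, when $P_t>0$ we have
$$(P_t-2\hat P_t)_+\le\min\{P_t,\ (P_t-\hat P_t)^2/P_t\}.$$
Given $X$, the variable $k\hat P_t$ is binomial. Therefore
$$E[(P_t-2\hat P_t)_+\mid X]\le\zeta_t:=\min\{P_t,\ (1-P_t)/k\},$$
which also holds when $P_t=0$. Moreover,
$$(E\zeta_t)^2=2E[\zeta_t\zeta_t'\mathbf 1\{U<U'\}]\le\frac2kE[P_t(1-P_t')\mathbf 1\{U<U'\}]\le\frac wk ,$$
because $u^-_{Y_0}>t\ge u^-_{Y_0'}$ implies $Y_0>Y_0'$.

Thus $E\,d^\uparrow(\tilde U,Y_0)\le w+\sqrt{w/k}$. Reversing all orders gives the same bound for $d^\downarrow$. So (13) is at most $8(w+\sqrt{w/k})$. Average over $c$, fix a realisation of $\omega$ that is no worse than the average, and take the infimum over $g$. ∎

### A.6 Theorem 3 and the role of concavity

**Proof of Theorem 3.** With $h=f(X,Z_1)$ we have $\bar\Delta_1=EL(h)-\varepsilon$. This gives the lower bound, and it remains to bound $EL(h)$.

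Let $R_l$ be the uniform rank of $f(X,Z_l)$ in the law of $f(X,Z)$, with atoms split independently for each patient. Put
$$w_f=2P(Y_0>Y_0',\,R_0<R_0'),$$
so that $E_cw_f=\varepsilon$. The pair $(Y_1,R_1)$ has the law of $(Y_0,R_0)$. The proofs of Lemma 2(i) and (ii) therefore apply to it, with $w_f$ in place of $w$.

Let $\tilde Y$ be the class whose interval contains $R_1$, and let $m_j$ be the midpoint of $I_j$. For $j\ne j'$,
$$|m_j-m_{j'}|=\operatorname{dist}(I_j,I_{j'})+\tfrac12(\pi_j+\pi_{j'}).$$
Since $\operatorname{dist}(I_{Y_0},I_{Y_1})\le d(U,Y_0)+d(U,Y_1)$, Lemma 2(i) and Lemma 3 with $k=1$ give
$$E|m_{Y_0}-m_{Y_1}|\le2w+\sqrt{2w/3}\le3\sqrt w .$$

Both $Y_1$ and $\tilde Y$ have law $\pi$. By Lemma 2(i) and (ii),
$$P(\tilde Y=j,\,Y_1\ne j)=P(Y_1=j,\,\tilde Y\ne j)\le2\sqrt{w_f}.$$
Hence
$$E|m_{Y_1}-m_{\tilde Y}|\le w_f+2\sqrt{w_f}\le3\sqrt{w_f}.$$
So $e=|m_{Y_0}-m_{\tilde Y}|$ satisfies $Ee\le3(\sqrt w+\sqrt{w_f})$.

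If $Y_0>Y_0'$ and $R_1\le R_1'$, then $0<m_{Y_0}-m_{Y_0'}\le e+e'$. The classes whose midpoints lie within distance $t$ on one side of a given midpoint have total mass at most $2t$. Also $Y_0'$ is independent of $(Y_0,e)$, and symmetrically. Splitting according to which of $e,e'$ is larger gives
$$P(Y_0>Y_0',\,R_1\le R_1')\le8Ee .$$
Therefore
$$EL(h)\le2E_cP(Y_0>Y_0',\,R_1\le R_1')\le48\big(\sqrt{L(g)}+\sqrt\varepsilon\big).\qquad∎$$

**A non-concave margin.** Let $X=(G,S)$, where $G,S,Z$ are independent fair bits, and put $\eta=1+G+(S\oplus Z)$. Let $T$ be uniform on

- $[1,2]\cup[4,5]$ when $\eta=1$;
- $[2,3]$ when $\eta=2$;
- $[0,1]\cup[3,4]$ when $\eta=3$.

The margins are $\psi(1)=0$ and $\psi(2)=1/2$. So only pairs with indices $3$ and $1$ matter. The clinical score $G$ orders all such pairs correctly, and $V=0$.

For either reference $z\in\{0,1\}$, mass $1/8$ of patients has true index $3$ and ablated score $2$. Another $1/8$ has true index $1$ and ablated score $2$. These ties are the only errors. By (3), the score $\eta(X,z)$ reports
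$$\Delta=2\cdot\tfrac12\cdot\tfrac1{64}\cdot\tfrac12=\tfrac1{128}.$$
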